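# How much universality survives the addition of random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sums of independent unitarily invariant hermitean matrices, each having either a fixed spectrum or the universal one-cut correlation function. For any number of summands, we find exactly when the sum again has the universal large $N$ correlation function. No summand can have a fixed spectrum other than a point mass, all but at most one must be of Gaussian or Wishart type, and the remaining one must satisfy an explicit equation. With two or more regular one-cut polynomial potentials only Gaussians survive, but there are other solutions with convex analytic potentials. We also show that the correlation function of a sum of two fixed spectra, neither a point mass, determines both up to order and two parameters, unless both Green's functions satisfy equations at most quadratic in each variable. An example shows that such exceptions occur.

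&nbsp;

In the early 1990s Ambjørn, Jurkiewicz and Makeenko [1] and Brézin and Zee [2] found a striking property of $N$ by $N$ hermitean matrices distributed according to

$$P(\varphi)\propto e^{-N\,\mathrm{tr}\,V(\varphi)}. \tag{1}$$

When the eigenvalues fill one interval, their smoothed connected correlation depends on $V$ only through the endpoints. Soon afterwards Zee [3] gave a diagrammatic derivation of Voiculescu's law of addition [4], which yields the density of eigenvalues of

$$H=X_1+\dots+X_k \tag{2}$$

for independent summands, one of which may be deterministic. He closed by asking whether his results extend to the universal correlation function.

The correlation function of (2) can now be calculated. Following the diagrammatic work in [5], rigorous formulas were obtained by Collins, Mingo, Śniady and Speicher [6] and by Pastur and Vasilchuk [7]. Mingo, Śniady and Speicher [8] showed that fluctuations of mixed traces depend on the potentials, so universality fails in general. It holds, however, for sums of Gaussian matrices, and for sums of Wishart matrices of a common scale. As far as we know, it has not been determined how far beyond these examples it extends.

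In this paper we give the complete answer for any number of summands, each with a fixed spectrum or a universal correlation function (Theorem 1). The method also solves an inverse problem. Recovering summands from the *density* of their sum requires side information, such as knowledge of one summand or a parametric model [9]. We show that for two fixed spectra, neither a point mass, the *correlation function* and the mean energy suffice, up to order and translation, outside a finite-dimensional family (Theorem 2).

We begin with the definitions. Let

$$G(z)=\lim_{N\to\infty}\Big\langle \frac1N\mathrm{tr}\frac1{z-H}\Big\rangle,\qquad C(z,w)=\lim_{N\to\infty}\mathrm{Cov}\Big(\mathrm{tr}\frac1{z-H},\ \mathrm{tr}\frac1{w-H}\Big),$$

with limits taken coefficient by coefficient in $1/z$ and $1/w$. Put $F=1/G$. A subscript $j$ denotes the same quantities for $X_j$.

Call a real series $f=z+f_0+f_1/z+\cdots$ *normalized*, and set

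$$\Delta f=\frac{f(z)-f(w)}{z-w},\qquad [f]=\partial_z\partial_w\log\Delta f .$$

Every monomial of $\log\Delta f$ contains both variables. An equality between sums of brackets $[f]$ is therefore equivalent to the equality of the corresponding products of $\Delta f$.

Given real $a$ and $b\ge0$, let $U$ be the normalized solution of

$$z=a+U+\frac bU. \tag{3}$$

We call $C$ *universal* if $C=[U]$ for some $a$ and some $b>0$. This is the correlation function of [1,2], with endpoints $a\pm2\sqrt b$.

Throughout, the summands in (2) are independent and satisfy the following assumptions.

* Each $X_j$ is unitarily invariant, and its limiting moments are those of a compactly supported probability measure $\mu_j$.
* The cumulants of order at least three of the traces of its powers tend to zero.
* $C_j$ exists and equals $[U_j]$, where $U_j$ solves (3) with parameters $a_j$ and $b_j\geq0$.

If $b_j=0$, then $C_j=0$ and we call $X_j$ *rigid*. An example is a Haar-rotated deterministic matrix with bounded norm and convergent spectral distribution. This covers the deterministic term $H_0$ of [3], since rotating one summand does not change the law of the spectrum of $H$. A rigid summand whose $\mu_j$ is a point mass merely shifts the energy, and **we exclude such summands**.

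The ensembles (1) satisfy the assumptions with $b_j>0$ whenever $V$ is *regular one-cut* [10]. By this we mean that $V$ is a confining polynomial on the line or an analytic function on a compact interval, and that the following hold. The equilibrium measure is supported on one interior interval. Its density is a strictly positive function times the usual square root. The effective potential is strictly larger outside the support than on it.

We say that $X_j$ is of *Wishart type* if $b_j>0$ and $F_j=U_j+q_j$ for a constant $q_j$. Its Blue's function, the functional inverse of $G_j$, is then

$$B_j(x)=\frac1x+\text{const}+\frac{b_jx}{1-q_jx}.$$

For $q_j=0$ these are the density and correlation of a Gaussian matrix. For $q_j\neq0$ they are those of a scaled and shifted Wishart matrix.

Let us now write down the laws of addition. Define the normalized series $\omega_j=B_j(G)$ and $u_j=U_j(\omega_j)$. The law of [3,4] reads

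$$F_j(\omega_j)=F,\qquad z=\sum_j\omega_j-(k-1)F,\qquad \omega_j=a_j+u_j+\frac{b_j}{u_j}. \tag{4}$$

Note that $u_j-F$ is constant exactly when $X_j$ is of Wishart type, because we have excluded point masses among the rigid summands.

For the correlation we use Theorems 2.8 and 2.11 and equation (6) of [6]. Under our assumptions they say that $C$ exists, and that the series $R(x,y)$ defined by

$$C-[F]=R(G(z),G(w))\,G'(z)G'(w)$$

satisfies $R=\sum_jR_j$. Evaluate the defining equation of $R_j$ at $(\omega_j(z),\omega_j(w))$ and multiply by $\omega_j'(z)\omega_j'(w)$. By the chain rule its left side becomes $[u_j]-[F]$. Summing over $j$ gives

$$C=\sum_j[u_j]-(k-1)[F]. \tag{5}$$

Both of our problems thus lead to an equation between normalized series of the form

$$\prod_{i=1}^n\Delta f_i=\prod_{i=1}^n\Delta g_i. \tag{6}$$

We need two consequences of (6). Since $\Delta f=1-(f(z)-z-f_0)/w+O(w^{-2})$, the coefficient of $1/w$ gives a *sum rule*:

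$$\sum_i f_i-\sum_i g_i\ \text{ is constant.} \tag{7}$$

For the second, let $\Omega$ be the algebraically closed field of formal Puiseux series in $1/z$. Let $\Gamma$ be the group of all field automorphisms of $\Omega$ that fix $\mathbb C$. Write $\Gamma_f$ for the stabilizer of $f$, and $\chi_f$ for its indicator function on $\Gamma$. We claim the *counting rule*

$$\sum_i\chi_{f_i}=\sum_i\chi_{g_i}. \tag{8}$$

To prove it, let $L=\mathbb C((1/z))$. Clearing denominators in (6) gives

$$\prod_i(f_i\otimes1-1\otimes f_i)=\prod_i(g_i\otimes1-1\otimes g_i)$$

in $L\otimes_{\mathbb C}L$. Indeed, a finite sum $\sum p_r(z)q_r(w)$ with linearly independent $q_r$ vanishes only if every $p_r$ does. For $\gamma\in\Gamma$, apply the algebra homomorphism

$$p\otimes q\ \mapsto\ \gamma(p)\sum_{l\ge0}q^{(l)}\frac{t^l}{l!}\ \in\Omega[[t]].$$

The factor belonging to $f$ becomes $\gamma f-f-tf'-\cdots$. As $f'\ne0$, its order in $t$ is $\chi_f(\gamma)$. Comparing orders proves (8).

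Let us recall some standard algebra. The orbit of $g$ under $\Gamma_f$ has $[\mathbb C(f,g):\mathbb C(f)]$ elements, and is infinite if $g$ is transcendental over $\mathbb C(f)$. Hence $\Gamma_f\subset\Gamma_g$ means that $g$ is a rational function of $f$. For normalized series, $\Gamma_f=\Gamma_g$ means that $f-g$ is constant. We shall also use that a group is never the union of two proper subgroups. Equivalently, it is generated by the complement of any proper subgroup.

We can now ask when $C$ is universal. By (5), the equation $C=[U]$ means

$$\prod_j\Delta u_j=\Delta U\,(\Delta F)^{k-1}. \tag{9}$$

Combining the sum rule with (3) and (4), we find that $b/U-\sum_j b_j/u_j$ is constant. It vanishes at infinity, so

$$\frac bU=\sum_j\frac{b_j}{u_j},\qquad b=\sum_jb_j. \tag{10}$$

Expand $u_j=F+\alpha_j+c_j/F+\cdots$ and $U=F+\alpha+c/F+\cdots$. The coefficients of $F^{-2}$ and $F^{-3}$ in (10) say that $\alpha$ and $\alpha^2-c$ are the averages of $\alpha_j$ and $\alpha_j^2-c_j$ with weights $b_j/b$. Since a variance is nonnegative,

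$$c\le\sum_j\frac{b_j}{b}\,c_j. \tag{11}$$

As a first example, suppose that $H$ has both the density and the correlation of a Gaussian matrix, so that $U=F$. The counting rule gives $\sum_j\chi_{u_j}=k\chi_F$, which forces $\chi_{u_j}=\chi_F$ for each $j$. Thus every summand is of Wishart type, with $u_j=F-q_j$. By (10), every $q_j$ is zero. So within our class Cramér's decomposition theorem holds for density and correlation together, although it fails for the density alone [11].

We turn to the general case. Suppose that $C$ is universal, and let $X_1,\dots,X_m$ be the summands that are not of Wishart type. We show in four steps that $m\ge2$ is impossible.

*First, the functions involved are rational.* The counting rule for (9) is

$$\sum_{j\le m}(\chi_{u_j}-\chi_F)=\chi_U-\chi_F.$$

Reading it on and off $\Gamma_F$ gives two disjoint unions,

$$\Gamma_F\setminus\Gamma_U=\bigsqcup_{j\le m}(\Gamma_F\setminus\Gamma_{u_j}),\qquad \Gamma_U\setminus\Gamma_F=\bigsqcup_{j\le m}(\Gamma_{u_j}\setminus\Gamma_F). \tag{12}$$

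Complements of two proper subgroups always meet, so at most one set in the first union is nonempty. If $m\ge2$, some $\Gamma_{u_j}$ therefore contains $\Gamma_F$. The inclusion is strict, because $X_j$ is not of Wishart type.

This $\Gamma_{u_j}$ is generated by $\Gamma_{u_j}\setminus\Gamma_F$, which lies in $\Gamma_U$. Hence $\Gamma_F\subset\Gamma_U$, and every set in the first union is empty. We obtain

$$\Gamma_F\subsetneq\Gamma_{u_j}\subset\Gamma_U\qquad(j\le m).$$

Thus $u_j$ is a rational function of $F$, and $U$ is a rational function of $u_j$.

Let $E\subset\Omega$ be the Galois closure of $\mathbb C(F)/\mathbb C(U)$, and let $M$ be its finite Galois group. Let $J$ and $A_j$ be the stabilizers in $M$ of $F$ and $u_j$. By (12), the $m$ nonempty sets $A_j\setminus J$ partition $M\setminus J$.

Call the conjugates of $F$, that is, the elements of $M/J$, *points*. Call the sets $gA_j/J$ *lines of class $j$*. Two distinct points lie on exactly one line. Each point lies on one line of each class, and no line contains all the points.

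The group $M$ permutes the points faithfully and sends each line to a line of the same class. Complex conjugation $\tau$ of the coefficients of our series also permutes the points and preserves each class, because it fixes $F$, $U$ and every $u_j$.

A class-preserving permutation that fixes two points $P,Q$ is the identity. Indeed, it preserves every line through $P$ or $Q$. It therefore fixes each point $S$ off the line $PQ$, since $S$ is the intersection of $PS$ and $QS$. Repeating the argument with $P,S$ fixes the remaining points.

*Second, $J$ is trivial.* Suppose it is not. By the last paragraph $M$ is a Frobenius group. Frobenius's theorem says that the identity and the elements without fixed points form a normal subgroup $K$, with $M=KJ$. Moreover, no nontrivial element of $J$ commutes with a nontrivial element of $K$.

The groups $K_j=K\cap A_j$ are nontrivial and normalized by $J$. They cover $K$ and meet pairwise in the identity. So $K$ is not cyclic. Nor is it the Klein four-group, for then $J$ would normalize its three subgroups of order two and so centralize it.

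Let $Y$ be the compact Riemann surface of $E$, and put $d=|K|$. The group $M$ is partitioned by $K$ and the $d$ conjugates $J'$ of $J$. In the group algebra this reads

$$\sum_{g\in M}g=\sum_{g\in K}g+\sum_{J'}\sum_{g\in J'}g-d.$$

Apply this identity to the holomorphic differentials on $Y$. The sums over $M$ and over each $J'$ act as zero, since $Y/M$ and $Y/J'$ are spheres. Thus $K$ fixes every holomorphic differential, and $Y/K$ has the same genus as $Y$. By the Riemann–Hurwitz formula this genus is $0$ or $1$.

In genus $0$, $M$ is a finite Möbius group. The Frobenius groups among these are the dihedral groups of twice odd order, with cyclic kernel, and the tetrahedral group, with the Klein four-group as kernel. Both have been excluded.

In genus $1$, $K$ consists of translations of a torus. Nonzero elements $x\in K_i$ and $y\in K_j$, with $i\neq j$, have the same order. For if $x$ had the smaller order $n$, then $n(x+y)=ny$ would be a nonzero element of $K_j$. This would put $x+y$, and hence $x$, in $K_j$.

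All nonzero elements of $K$ therefore have the same prime order $\ell$. So $K$ is the full $\ell$-torsion group $\mathbb F_\ell^2$, and the $K_j$ are all its one-dimensional subspaces. The involution $\tau$ preserves each of them, so it acts on $K$ as $\pm1$, with determinant $1$. But $\tau$ reverses the orientation of the torus, so its determinant is $-1$ modulo $\ell$. Hence $\ell=2$, and $K$ is the Klein four-group, which we have excluded.

*Third, $M$ is a real dihedral group.* We now have $E=\mathbb C(F)$, so $M$ is a finite group of Möbius transformations of $F$. It is covered by proper subgroups, so it is not cyclic, and therefore has even order. The involution $\tau$ fixes the point $F$. By parity it fixes a second point, and so it fixes them all. Thus $M\subset PGL_2(\mathbb R)$.

A finite noncyclic subgroup of $PGL_2(\mathbb R)$ is conjugate to a dihedral group of rotations and reflections of the circle. We may therefore write $G=1/F$ as a real Möbius function of $\tan(\theta/2)$, with $M$ acting on $\theta$ by real translations and reflections. The point $G=0$ corresponds to a real value of $\theta$.

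*Fourth, the signs are inconsistent.* Write $\{f;x\}$ for the Schwarzian derivative. At $G=0$ we have $\{u_j;G\}=-6c_j$ and $\{U;G\}=-6c$. The chain rule gives

$$\{f;G\}=\Big(\frac{d\theta}{dG}\Big)^2\Big(\{f;\theta\}-\frac12\Big).$$

The invariants of a group of $n\ge2$ rotations are generated by $\tan(n\theta/2)$. For this function the last factor is $(n^2-1)/2>0$. The invariants of a group containing a reflection are generated by some $\cos n(\theta-\theta_0)$ with $n\ge1$. For this function the last factor is

$$-n^2-\tfrac32n^2\cot^2n(\theta-\theta_0)-\tfrac12<0.$$

Consequently $c>0$, and $c_j\ne0$ for $j\le m$. For $j>m$ we have $c_j=0$.

Put $\varepsilon_j=du_j/dF-1=-c_j/F^2+\cdots$. Setting $w=z$ in (9) gives $dU/dF=\prod_j(1+\varepsilon_j)$. The sum rule gives $dU/dF=1+\sum_j\varepsilon_j$. At orders $F^{-2}$ and $F^{-4}$ we find $c=\sum_jc_j$ and $\sum_{i<j}c_ic_j=0$, so that

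$$c^2=\sum_jc_j^2.$$

At least two terms on the right are nonzero. Hence $c_j<c$ for every $j$, which contradicts (11). This proves that $m\le1$.

It remains to identify the one summand that may not be of Wishart type. Label the summands so that $u_j=F-q_j$ for $j\ge2$. Then (9) says that $U=u_1-p$ for a real constant $p$.

If $X_1$ were rigid, $c=c_1$ would be the variance of $\mu_1$, which is positive, while the right side of (11) would vanish. So $b_1>0$, and (10) becomes an equation for $F_1$ near infinity:

$$\sum_{j\ge2}\frac{b_j}{F_1(\lambda)-q_j}=\frac{b_1+\dots+b_k}{u-p}-\frac{b_1}{u},\qquad \lambda=a_1+u+\frac{b_1}u. \tag{13}$$

Conversely, suppose that $X_2,\dots,X_k$ are of Wishart type and (13) holds. Put $u=u_1$ in (13) and substitute in (4). This gives $z=a+U+b/U$, with $U=u_1-p$, $b=\sum_jb_j$ and a real constant $a$. Equation (5) then gives $C=[u_1]=[U]$. We have proved the following.

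**Theorem 1.** *Let $X_1,\dots,X_k$, with $k\ge2$, satisfy our standing assumptions. Their sum has a universal correlation function if and only if no summand is rigid and, after relabelling, $X_2,\dots,X_k$ are of Wishart type and $X_1$ satisfies (13) for some real $p$.*

In particular, once two summands are not of Wishart type, no further summands from our class can restore universality.

Consider the polynomial potentials of [3]. For regular one-cut polynomial $V$, the Green's function is

$$\tfrac12\Big(V'(\lambda)-Q(\lambda)\sqrt{(\lambda-a)^2-4b}\Big)$$

with $Q$ a polynomial [12]. At $\lambda=a+u+b/u$ the square root equals $u-b/u$. The Green's function is thus a Laurent polynomial in $u$ that vanishes at infinity, and so a polynomial in $1/u$. A summand of Wishart type has Green's function $1/(u+q_j)$, so $q_j=0$. Equation (13) then forces $p=0$ and $G_1=1/u$.

*A sum of two or more independent regular one-cut polynomial ensembles is therefore universal if and only if every potential is quadratic.*

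For analytic potentials, (13) has new solutions. To realize them, let $g(u)=1/u+O(u^{-2})$ have real coefficients and be analytic and uniformly close to $1/u$ on $|u|>1/4$. Define $V$ on $[-3,3]$ by

$$V'(u+1/u)=g(u)+g(1/u). \tag{14}$$

Then $V$ is analytic, and it is strictly convex because $V''$ is close to $1$. The quotient $(g(1/u)-g(u))/(u-1/u)$ is also close to $1$.

It follows that $g$, as a function of $\lambda=u+1/u$, is the Green's function of a probability density on $[-2,2]$ equal to a positive function times $\sqrt{4-\lambda^2}$. By (14) this density satisfies the equilibrium equation. Convexity gives the strict inequality outside its support. Hence $V$ is regular one-cut, with Green's function $g$.

Now fix $t>0$ and a sufficiently small $p\ne0$, and take

$$g(u)=\frac{1+1/t}{u-p}-\frac1{tu},\qquad V'(\lambda)=\Big(1+\frac1t\Big)\frac{\lambda-2p}{1+p^2-p\lambda}-\frac\lambda t .$$

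This ensemble is not of Wishart type. It solves (13) with $b_1=1$, $b_2=t$ and $q_2=0$, and the poles and residues of $g$ determine $p$ and $t$. So if we add Gaussian noise of increasing variance to this matrix, universality is lost at once, *returns when the variance is exactly $t$*, and is lost for every larger variance.

There are also solutions for every $k$. Given any $X_2,\dots,X_k$ of Wishart type, put $p=0$ in (13). It becomes $G_1=\Phi(1/u)$, where $\Phi(s)=s+O(s^2)$ is analytic near $0$ and independent of $b_1$. Measuring energy in units of $\sqrt{b_1}$ gives $g(u)=\sqrt{b_1}\,\Phi(1/(\sqrt{b_1}\,u))$, and (14) applies when $b_1$ is large. Thus any sum of matrices of Wishart type is made universal by adding one suitable convex ensemble. The bound $m\le1$ is sharp.

Let us now apply the counting rule to the inverse problem. Let $H=X_1+X_2$ and $\tilde H=\tilde X_1+\tilde X_2$, with all four summands rigid. By (5), $C=\tilde C$ means

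$$\Delta\omega_1\,\Delta\omega_2\,\Delta\tilde F=\Delta\tilde\omega_1\,\Delta\tilde\omega_2\,\Delta F. \tag{15}$$

The counting rule equates two sums, each of three indicator functions of subgroups.

Suppose first that some subgroup occurs on both sides, and cancel it. A maximal one among the remaining four is covered by the two on the opposite side. It is therefore contained in one of them, and equals it. So the two lists of subgroups agree.

Since $\omega_j-F$ is not constant, $\Gamma_F$ must be matched with $\Gamma_{\tilde F}$. After relabelling, $\tilde\omega_j=\omega_j+s_j$ for real constants $s_j$. By (4), $\tilde F=F+s_1+s_2$, and hence

$$\tilde F_j(\lambda+s_j)=F_j(\lambda)+s_1+s_2,\qquad j=1,2. \tag{16}$$

Conversely, if (16) holds, then $\omega_j+s_j$ and $F+s_1+s_2$ solve (4) for $\tilde H$, and (15) follows. All real $s_1,s_2$ occur, because adding a constant to $F_j$ gives the spectral measure of a rank-one perturbation.

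Suppose next that no subgroup occurs on both sides. We use Scorza's theorem [13]: if a group is the union of three proper subgroups, then each has index two and their intersection has index four.

Let $A$ be any of our six groups, and let $A^*\supset A$ be maximal among the six. The three groups on the side opposite to $A^*$ cover $A^*$, and none of them contains it. So they cut out subgroups of index two in $A^*$, whose intersection $D$ has index four. On $D$ both sides of (8) equal three, so $D$ lies in all six groups.

Either $A=A^*$, or $D\subset A\subsetneq A^*$ and $[A:D]\le2$. In both cases $[A:A\cap A']\le2$ for every $A'$ on the side opposite to $A$. Applied to $\Gamma_{\omega_j}$ and $\Gamma_F$, this shows that $\mathbb C(\omega_j,G)$ has degree at most two over both $\mathbb C(\omega_j)$ and $\mathbb C(G)$. Since $G=G_j(\omega_j)$, we have proved the following.

**Theorem 2.** *Let $H$ and $\tilde H$ each be a sum of two independent rigid summands, none with a point mass as its limiting spectrum. Suppose that at least one of $G_1,G_2$ satisfies no nonzero polynomial equation $T(\lambda,G_j(\lambda))=0$ of degree at most two in each variable. Then $\tilde C=C$ if and only if (16) holds for some real $s_1,s_2$, after possibly exchanging the summands.*

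If the mean energies also agree, then $s_1+s_2=0$, and the spectra are determined up to order and opposite translations. The hypothesis holds if either Green's function is not algebraic. It also holds if either limiting spectrum consists of finitely many levels, at least three in number.

Two levels are not enough, as the following example shows. Let $\mu_1$ and $\mu_2$ be the centered Marchenko–Pastur law of rate two and its mirror image, with Blue's functions $1/x+2x/(1\mp x)$. Writing $v=F$, we have

$$\omega_1=v+\frac2{v-1},\qquad\omega_2=v+\frac2{v+1},\qquad z=v+\frac{4v}{v^2-1}.$$

Let $\tilde\mu_1$ consist of the levels $\pm1$ with equal weights, and let $\tilde\mu_2$ be the semicircle law of variance four. Then

$$\tilde\omega_1=v,\qquad\tilde F=v-\frac1v,\qquad\tilde\omega_2=\tilde F+\frac4{\tilde F}$$

solve (4) with the same function $z(v)$. With $y=F(w)$, equation (15) reduces to

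$$\Big(1-\frac2{(v-1)(y-1)}\Big)\Big(1-\frac2{(v+1)(y+1)}\Big)=1-\frac{4vy}{(v^2-1)(y^2-1)}.$$

This is true, since both sides have numerator $(vy-1)^2-(v+y)^2$.

The two Hamiltonians thus have identical correlation functions. Their densities have variances $4$ and $5$, whereas (16) preserves the variance, so they are not related by (16). Behind the example is the Klein four-group generated by $v\mapsto-1/v$ and $v\mapsto(v+1)/(v-1)$.

We have confined the exceptions to Theorem 2 to a finite-dimensional family, but have not listed them all. Our results concern the smoothed correlation on the scale of the whole spectrum, and say nothing about universality on the scale of the level spacing. It would be interesting to find the analogue of Theorem 1 for potentials with several cuts.

## Acknowledgement

Equations (4) and (5) restate results of [3,4,6]. The use of a partition of a group to compare genera is due to Accola and to Kani and Rosen [14]. The genus bound for rational functions with Frobenius monodromy is also known [15], and we included its proof for convenience. The operation $F\mapsto F+s$ in (16) is the familiar Boolean shift of noncommutative probability.

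## References

1. J. Ambjørn, J. Jurkiewicz and Yu. M. Makeenko, Phys. Lett. B 251 (1990) 517.
2. E. Brézin and A. Zee, Nucl. Phys. B 402 (1993) 613.
3. A. Zee, *Determinism plus chance in random matrix theory*, NSF-ITP-95-43 (1995); expanded as cond-mat/9602146.
4. D. V. Voiculescu, K. J. Dykema and A. Nica, *Free Random Variables* (AMS, 1992).
5. E. Brézin, S. Hikami and A. Zee, hep-th/9412230; E. Brézin and A. Zee, cond-mat/9507032.
6. B. Collins, J. A. Mingo, P. Śniady and R. Speicher, Doc. Math. 12 (2007) 1, math/0606431.
7. L. Pastur and V. Vasilchuk, CRM Proc. Lecture Notes 42 (2007) 399; V. Vasilchuk, J. Math. Phys. Anal. Geom. 6 (2010) 96.
8. J. A. Mingo, P. Śniady and R. Speicher, Adv. Math. 209 (2007) 212, math/0405258.
9. P. Tarrago, arXiv:2006.09356; L. Ying, arXiv:2501.10660.
10. K. Johansson, Duke Math. J. 91 (1998) 151; G. Borot and A. Guionnet, Commun. Math. Phys. 317 (2013) 447, arXiv:1107.1167.
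11. H. Bercovici and D. Voiculescu, Probab. Theory Relat. Fields 103 (1995) 215.
12. E. Brézin, C. Itzykson, G. Parisi and J.-B. Zuber, Commun. Math. Phys. 59 (1978) 35.
13. G. Scorza, Boll. Un. Mat. Ital. 5 (1926) 216; M. Bruckheimer, A. C. Bryan and A. Muir, Amer. Math. Monthly 77 (1970) 52.
14. R. D. M. Accola, Proc. Amer. Math. Soc. 21 (1969) 477; E. Kani and M. Rosen, Math. Ann. 284 (1989) 307.
15. R. M. Guralnick, J. Aust. Math. Soc. 85 (2008) 191.
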